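# A Short Proof of the Sample Complexity of Column Thresholding for Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a $k$-sparse unit vector $v\in\mathbb R^p$ in the single-spiked covariance model. Cai, Xian and Ying proved that thresholding one column of the sample covariance attains error $\gamma$ from $O(\gamma^{-2}k\log p)$ samples when the signal strength satisfies $\lambda=\Omega(\|v\|_\infty^{-1})$. We give a short proof of this theorem with explicit constants. It rests on an elementary inequality that bounds every coordinate missed by the algorithm, whatever the size of the noise. This removes the separate analysis of the selected column, the splitting of the support, and the eigengap condition. The only probabilistic step is one union bound over chi-squared tails. We also derive the guarantee for their two-stage algorithm from a single optimality inequality, which allows truncation at the sparsity $k$ itself.

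## 1. Introduction

Sparse principal component analysis (PCA) seeks a direction of large variance that involves few variables. Its standard test case is the single-spiked covariance model (Johnstone, 2001), in which one observes

$$
x_i=\sqrt\lambda\,g_i v+\xi_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $v\in\mathbb R^p$ is a unit vector with at most $k$ nonzero entries, $\lambda>0$ is the signal strength, and the variables $g_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,I)$ are all independent.

For constant $\lambda$, on the order of $k\log p$ samples suffice to estimate $v$ (Vu & Lei, 2013). Reductions from planted clique suggest that efficient algorithms need many more in the worst case (Berthet & Rigollet, 2013). Cai, Xian and Ying (2025), cited below as CXY, showed that $O(k\log p)$ samples do suffice for an efficient algorithm when $\lambda=\Omega(\|v\|_\infty^{-1})$. Their algorithm selects the column of the sample covariance with the largest diagonal entry, keeps the $k$ largest coordinates of that column, and runs PCA on those coordinates.

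Their proof certifies these choices in turn. It shows that the selected column corresponds to a large entry of $v$. It then splits the support into large and small coordinates and shows that the large ones are retained. Finally, it verifies an eigengap condition and applies a perturbation lemma. This suggests the following question:

*Can the error be read directly from the comparisons that the algorithm makes, without first proving that each choice succeeds?*

We show that it can. Let $\lambda\eta$ be the largest entrywise error of the sample covariance, let $j$ be the selected column, and let $i$ be a missed coordinate of the support. Since $j$ won on the diagonal, $\|v\|_\infty^2-v_j^2\le2\eta$. Since $i$ lost to a coordinate outside the support, $|v_iv_j|\le2\eta$. Adding the two bounds eliminates $j$:

$$
\|v\|_\infty|v_i|\ \le\ |v_iv_j|+\big(\|v\|_\infty^2-v_j^2\big)\ \le\ 4\eta. \tag{2}
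$$

This inequality is our entire analysis of the support estimate.

### 1.1. Contributions

The algorithms and their rates are due to CXY. Our contribution is a simpler proof of both of their theorems.

- We prove a deterministic error bound for the thresholding algorithm (Proposition 3.1). It holds for every symmetric input matrix and has no smallness hypothesis.

- We deduce the main theorem of CXY by substituting one concentration estimate into this bound (Theorem 3.2). Any positive constant is allowed in the signal-strength condition, and the failure probability is at most $p^{-1}$, in place of $5p^{-1}$.

- We prove their two-stage guarantee by comparing each iterate directly with $v$ (Theorem 3.3). The proof covers every truncation level $k'\ge k$, whereas the conditions in their Remark A.11 force $k'>17k$.

The proofs quote only the chi-squared tail bound and the standard net of a sphere. Both are stated in Appendix A.1.

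**Notations:** We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. For $\mathcal T\subseteq[p]$, the vector $x_{\mathcal T}$ and the matrix $A_{\mathcal T}$ are obtained by zeroing all entries outside $\mathcal T$ and $\mathcal T\times\mathcal T$, respectively. The principal submatrix on $\mathcal T$ is $[A]_{\mathcal T}$. Logarithms are natural. We assume $1\le k\le p$ and exclude the trivial case $p=1$.

## 2. Preliminaries and Related Work

We first define the quantities that enter the analysis and then describe its relation to earlier arguments.

### 2.1. Preliminaries

Let $\mathcal S$ be the support of $v$, and let $\mu=\|v\|_\infty\in(0,1]$. The population covariance in (1) is $\Sigma=I+\lambda vv^\top$, and the sample covariance is $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$. Define the scaled noise matrix $W$ by

$$
\hat\Sigma=I+\lambda\,(vv^\top+W). \tag{3}
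$$

We measure it entrywise and on principal submatrices:

$$
\eta=\max_{i,j}|W_{ij}|,\qquad \rho_s=\max_{|\mathcal T|\le s}\|W_{\mathcal T}\|.
$$

The sign of $v$ is not identifiable, so the loss is $\operatorname{dist}(v,u)=\min\{\|v-u\|,\|v+u\|\}$.

### 2.2. Related Work

Diagonal thresholding (Johnstone & Lu, 2009) estimates the support from the sample variances. Using one column instead originates in sparse phase retrieval (Wu & Rebeschini, 2021; Cai et al., 2023). Like CXY, Cai et al. (2023) first establish that the selected coordinate has at least half the maximal magnitude. The column rule has since been applied to the spiked Wigner model (Cai et al., 2026). We are not aware of an earlier use of (2), although it is similar in spirit to entrywise bounds for cross approximation with a maximal pivot (Goreinov & Tyrtyshnikov, 2001). Our eigenvector step is the rank-one residual argument of Davis & Kahan (1970), written out in full.

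The closest later analysis is that of Xu, Wang and Eldar (2025). They argue deterministically on one event that controls principal submatrices of all sizes, and we use the same device. Their theorem concerns a different, iterative algorithm. For flat spikes its hypothesis requires $\Omega(k^2\log p)$ samples at every $\lambda$, so it does not imply Theorem 3.2. Our event retains the local variance $1+\lambda\|v_{\mathcal T}\|^2$ where theirs has $1+\lambda$, which lets us treat flat spikes. Kumar et al. (2026) handle general covariances with a restarted algorithm that uses $k^2\operatorname{polylog}(p)$ samples.

Truncated power iteration is due to Yuan & Zhang (2013), and CXY rely on two of their lemmas. Xu et al. (2025) analyze the iteration for the centered matrix $\hat\Sigma-I$. We use the known fact that each step maximizes a linear function over sparse unit vectors (Luss & Teboulle, 2013). Comparing such a maximizer with the true vector is a familiar technique for projected power methods; see, for example, Liu et al. (2022).

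## 3. Main Results

Section 3.1 recalls the two algorithms, Section 3.2 states their guarantees, and Section 3.3 compares our proofs with the original ones.

### 3.1. Algorithms

Both algorithms are those of CXY. Ties may be broken arbitrarily. The operator $T_{k'}$ keeps the $k'$ entries of largest magnitude and zeroes the others.

**Algorithm 1** (Thresholding).

1. Choose $j_0\in\arg\max_{j\in[p]}\hat\Sigma_{jj}$.
2. Let $\hat{\mathcal S}$ consist of the $k$ indices $i$ with the largest values of $|\hat\Sigma_{ij_0}|$.
3. Output a unit eigenvector $v^0$ for the largest eigenvalue of $[\hat\Sigma]_{\hat{\mathcal S}}$, padded with zeros.

**Algorithm 2** (Two-stage).

1. Compute $v^0$ by Algorithm 1.
2. For $t=1,2,\dots$, set $v^t=T_{k'}(\hat\Sigma v^{t-1})/\|T_{k'}(\hat\Sigma v^{t-1})\|$.

### 3.2. Theoretical Results

We begin with the deterministic bound.

**Proposition 3.1.** *Let $v$ be a $k$-sparse unit vector, let $\lambda>0$, and let $W$ be any symmetric matrix. Algorithm 1, applied to the matrix (3), satisfies*

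$$
\operatorname{dist}(v,v^0)\le\frac{12\sqrt k\,\eta}{\mu}+3\rho_k .
$$

Appendix A.2 contains the proof. The first term accounts for the missed coordinates, and the second for the noise on the retained ones. Bounding $\eta$ and $\rho_k$ under the model (1) gives the main theorem.

**Theorem 3.2** (Thresholding algorithm). *In the model (1), suppose that $n>128k\log p$. With probability at least $1-p^{-1}$, the output of Algorithm 1 satisfies*

$$
\operatorname{dist}(v,v^0)\le600\Big(1+\frac1{\lambda\|v\|_\infty}\Big)\sqrt{\frac{k\log p}{n}}. \tag{4}
$$

*In particular, fix any $C_1>0$ and put $C_2=600^2(1+C_1^{-1})^2$. For every $\gamma\in(0,1]$, if $\lambda\ge C_1\|v\|_\infty^{-1}$ and $n\ge C_2\gamma^{-2}k\log p$, then $\operatorname{dist}(v,v^0)\le\gamma$ with probability at least $1-p^{-1}$.*

Appendix A.3 contains the proof. The second assertion gives Theorem 3.2 of CXY in full. It places no upper bound on $\lambda$ and no lower bound on the nonzero entries of $v$.

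**Theorem 3.3** (Two-stage algorithm). *In the model (1), suppose that $k'\ge k$, $\lambda\ge8\|v\|_\infty^{-1}$ and $n\ge10^6k'\log p$. With probability at least $1-p^{-1}$, all iterates of Algorithm 2 are well defined and satisfy*

$$
\operatorname{dist}(v,v^t)\le 2^{-t}\operatorname{dist}(v,v^0)+256\sqrt{\frac{k'\log p}{n}}. \tag{5}
$$

Appendix A.4 contains the proof. Taking $k'=C_5k$ for any integer $C_5\ge1$ gives Theorem 3.3 of CXY, with their constants equal to $C_3=8$, $C_4=10^6C_5$, $d=1/2$ and $d'=256\sqrt{C_5}$. We have not optimized the numerical constants.

### 3.3. Comparison of the Proofs

The table shows what replaces each part of the original argument. Numbers in the middle column refer to CXY.

| Task | Original proof | Present proof |
|---|---|---|
| Concentration | Five tail estimates: (15), (20), (21), (23), (24) | One tail estimate and one union bound |
| Selected column | Lower bound on the selected coordinate (Lemma A.6) | The coordinate is eliminated by (2) |
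| Support | A split depending on $\gamma$ and a sum over possible columns (Lemma A.8) | Inequality (2) bounds all missed coordinates |
| Eigenvector | Perturbation under a gap condition (Lemma A.3), then a maximization over the retained mass | One projection of the eigenvector equation |
| Refinement | An auxiliary eigenvector at each step, with Lemmas A.3–A.5 | One optimality inequality |

## 4. Conclusions

The guarantee for column thresholding follows from two comparisons made by the algorithm, the eigenvector equation, and one concentration estimate. One further comparison gives the guarantee for the refinement stage. Since Proposition 3.1 is deterministic, applying it to another noise model requires only bounds on $\eta$ and $\rho_k$. We have not addressed whether the signal-strength condition is optimal, a question raised by CXY.

## References

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

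Cai, J.-F., Li, J., and You, J. Provable sample-efficient sparse phase retrieval initialized by truncated power method. *Inverse Problems*, 39, 2023. arXiv:2210.14628.

Cai, J.-F., Xian, Z., and Ying, J. Fast and provable algorithms for sparse PCA with improved sample complexity. *ICML*, PMLR 267:6319–6340, 2025.

Cai, J.-F., Xian, Z., and Ying, J. Column thresholding for sparse spiked Wigner models: Improved signal strength requirements. *ICML*, 2026.

Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280:47–51, 2001.

Johnstone, I. M. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.*, 29:295–327, 2001.

Johnstone, I. M. and Lu, A. Y. On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.*, 104:682–693, 2009.

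Kumar, S., Sarkar, P., Tian, K., and Zhang, P. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

Liu, Z., Liu, J., Ghosh, S., Han, J., and Scarlett, J. Generative principal component analysis. *ICLR*, 2022.

Luss, R. and Teboulle, M. Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint. *SIAM Review*, 55:65–98, 2013.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 41:2905–2947, 2013.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Wu, F. and Rebeschini, P. Hadamard Wirtinger flow for sparse phase retrieval. *AISTATS*, 2021.

Xu, M., Wang, J., and Eldar, Y. C. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025.

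Yuan, X.-T. and Zhang, T. Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.*, 14:899–925, 2013.

## A. Proofs

Appendix A.1 contains the only probabilistic argument. Appendices A.2, A.3 and A.4 then prove the three results of Section 3.2 in order. Throughout, $K=1+(\lambda\mu)^{-1}$.

### A.1. Technical Lemma

We use two textbook facts.

**(F1)** For $0<\tau<1$, we have $\mathbb P\{|\chi_n^2/n-1|\ge\tau\}\le2e^{-n\tau^2/8}$ (Wainwright, 2019, Example 2.11).

**(F2)** There is a set $\mathcal N_s$ of at most $9^s$ unit vectors in $\mathbb R^s$ such that $\|A\|\le2\max_{w\in\mathcal N_s}|w^\top Aw|$ for every symmetric $s\times s$ matrix $A$ (Vershynin, 2012, Lemmas 5.2 and 5.4, with $\varepsilon=1/4$).

The following lemma is the usual net argument, with the variance on each submatrix retained.

**Lemma A.1.** *Suppose that $n>128\log p$. With probability at least $1-p^{-1}$,*

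$$
\eta\le46K\mu\sqrt{\frac{\log p}{n}},\qquad\text{and}\qquad \rho_s\le16K\sqrt{\frac{s\log p}{n}}\quad\text{for all } s \text{ with } 64s\log p<n.
$$

*Proof.* Put $\tau_s=8\sqrt{s\log p/n}$, and consider a set $\mathcal T$ of size $s\ge1$ with $\tau_s<1$. For a unit vector $w$ supported on $\mathcal T$, the variables $w^\top x_i$ are independent centered Gaussians of variance $\sigma^2=w^\top\Sigma w\le1+\lambda\|v_{\mathcal T}\|^2$. Hence $\lambda w^\top Ww$ is distributed as $\sigma^2(\chi_n^2/n-1)$. By (F1),

$$
|w^\top Ww|\le\tau_s\big(\lambda^{-1}+\|v_{\mathcal T}\|^2\big)
$$

except with probability at most $2p^{-8s}$.

Take a union bound over all such $\mathcal T$ and all $w$ in a copy of $\mathcal N_s$ on $\mathcal T$. Since $p\ge2$, the failure probability is at most $2\sum_{s\ge1}(9p^{-7})^s\le36p^{-7}<p^{-1}$. On the complementary event, (F2) gives, for all these sets,

$$
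\|W_{\mathcal T}\|\le16\sqrt{\frac{|\mathcal T|\log p}{n}}\,\big(\lambda^{-1}+\|v_{\mathcal T}\|^2\big).
$$

The last factor is at most $\lambda^{-1}+1\le K$, which proves the bound on $\rho_s$. When $|\mathcal T|=2$, it is also at most $\lambda^{-1}+2\mu^2\le2K\mu$. Every entry of $W$ lies in a $2\times2$ principal submatrix and $32\sqrt2<46$, so the bound on $\eta$ follows. $\square$

### A.2. Proof of Proposition 3.1

We first bound the missed part $r=\|v-v_{\hat{\mathcal S}}\|$ and then the error of the eigenvector.

*Step 1: The missed coordinates.* Write $j=j_0$. Comparing $\hat\Sigma_{jj}$ with the diagonal entry at a coordinate of $v$ of magnitude $\mu$ gives

$$
\mu^2-v_j^2\le2\eta .
$$

Let $i\in\mathcal S\setminus\hat{\mathcal S}$. We claim that $|v_iv_j|\le2\eta$. This is clear if $v_j=0$, so suppose that $j\in\mathcal S$. Since $|\hat{\mathcal S}|=k\ge|\mathcal S|$ and $i$ was missed, there is an index $l\in\hat{\mathcal S}\setminus\mathcal S$. Then $l\ne j$ and $\Sigma_{lj}=0$. As $l$ was selected and $i$ was not,

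$$
\lambda|v_iv_j|\le|\Sigma_{ij}|\le|\hat\Sigma_{ij}|+\lambda\eta\le|\hat\Sigma_{lj}|+\lambda\eta\le2\lambda\eta .
$$

The first inequality holds also when $i=j$, so the claim is proved. Using $|v_i|\le\mu+|v_j|$ and $\mu-|v_j|\ge0$, we obtain

$$
\mu|v_i|=|v_iv_j|+|v_i|(\mu-|v_j|)\le|v_iv_j|+(\mu^2-v_j^2)\le4\eta .
$$

At most $k$ coordinates of $\mathcal S$ are missed, so $r\le4\sqrt k\,\eta/\mu$.

*Step 2: The eigenvector.* Write $u=v^0$, and let $\theta$ be the largest eigenvalue of $[vv^\top+W]_{\hat{\mathcal S}}$. By (3) and the variational formula for $\theta$,

$$
\theta u=(v^\top u)\,v_{\hat{\mathcal S}}+W_{\hat{\mathcal S}}u,\qquad \theta\ge\|v_{\hat{\mathcal S}}\|^2-\rho_k=1-r^2-\rho_k\ge1-r-\rho_k .
$$

Apply the projection $P=I-vv^\top$ to the first identity. Since $\|Pv_{\hat{\mathcal S}}\|=\|P(v_{\hat{\mathcal S}}-v)\|\le r$, this gives $\theta\|Pu\|\le r+\rho_k$. Together with $\|Pu\|\le1$, it follows that

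$$
\|Pu\|\le(\theta+r+\rho_k)\|Pu\|\le2(r+\rho_k).
$$

Finally, $\operatorname{dist}(v,u)^2=2-2|v^\top u|\le2-2(v^\top u)^2=2\|Pu\|^2$. Therefore $\operatorname{dist}(v,u)\le3(r+\rho_k)$, and Step 1 completes the proof. $\square$

### A.3. Proof of Theorem 3.2

On the event of Lemma A.1, Proposition 3.1 gives

$$
\operatorname{dist}(v,v^0)\le(12\cdot46+3\cdot16)\,K\sqrt{\frac{k\log p}{n}}=600K\sqrt{\frac{k\log p}{n}},
$$

which is (4). Under the hypotheses of the second assertion, $n>128k\log p$ and $600K\le\sqrt{C_2}$, so this bound is at most $\gamma$. $\square$

### A.4. Proof of Theorem 3.3

Work on the event of Lemma A.1. Put $\delta=\sqrt{k'\log p/n}\le10^{-3}$, $\rho=\rho_{3k'}$ and $\Delta_t=\operatorname{dist}(v,v^t)$. We check the starting point and then bound one iteration.

*Step 1: The starting point.* The hypothesis $\lambda\mu\ge8$ gives $\lambda\ge8$ and $K\le9/8$. By (4) and Lemma A.1,

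$$
\Delta_0\le675\,\delta<1,\qquad \rho\le18\sqrt3\,\delta\le32\,\delta .
$$

*Step 2: One iteration.* Suppose that $w=v^{t-1}$ is defined and $\Delta_{t-1}\le1$. Replacing $v$ by $-v$ changes neither $W$ nor the loss, so we may assume that $\|w-v\|=\Delta_{t-1}$. Then $v^\top w\ge1/2$, and (3) gives

$$
z:=\hat\Sigma w=(1+\lambda v^\top w)\,v+(w-v)+\lambda Ww .
$$

Since $w^\top z\ge1+\lambda(1/4-\rho)>0$, we have $z\ne0$, so $v^t$ is defined.

Let $h=v^t-v$. Because $|\mathcal S|\le k'$, we have $z^\top v\le\|z_{\mathcal S}\|\le\|T_{k'}(z)\|=z^\top v^t$, that is, $z^\top h\ge0$. Because $v$ and $v^t$ are unit vectors, $v^\top h=-\|h\|^2/2$. The supports of $h$ and $w$ together contain at most $3k'$ indices, so

$$
0\le z^\top h\le-\frac\lambda4\|h\|^2+(\Delta_{t-1}+\lambda\rho)\|h\| .
$$

Consequently,

$$
\Delta_t\le\|h\|\le\frac4\lambda\Delta_{t-1}+4\rho\le\frac12\Delta_{t-1}+128\,\delta<1 .
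$$

By induction this holds for every $t\ge1$. Summing the geometric series gives $\Delta_t\le2^{-t}\Delta_0+256\,\delta$, which is (5). $\square$
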